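# The Modified Gauss-Newton Method Can Need Exponentially Many Cycles on Noisy Data

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An experimenter fitting a non-linear regression has a vector $y$ of $n$ responses and a vector $f(\theta)$ of computed responses, depending on $m$ parameters. The task is to minimize

$$Q(\theta)=|y-f(\theta)|^2. \tag{1}$$

Hartley (1961) added a line search to the Gauss-Newton iteration. He showed, under conditions of smoothness, rank and confinement, that the process then approaches a solution of the Least Squares equations. He gave no bound on the number of cycles needed.

Slow examples for descent methods are well known, but they specify the function to be minimized exactly. In regression the responses carry random errors, which should upset any delicate balance of terms. Since Spielman and Teng (2004), such perturbations have explained the speed of several algorithms with bad worst cases. One may therefore hope that a regular model with noisy data needs a number of cycles polynomial in its size and in the number of digits required.

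We show that this is false. There are correctly specified models with errors of unit variance, almost orthonormal Jacobian columns and small second derivatives, on a parameter region of diameter polynomial in $m$, which behave as follows. For all but an exponentially improbable set of data, and from 99 per cent of the starting vectors in a box containing the true parameter, Hartley's process converges to the absolute minimum, but only after at least $m^{cm}$ cycles. The delay affects every choice of Levenberg damping and of step multipliers up to a polynomial bound, even choices made with full knowledge of the data.

The models are built for the purpose. While $Q$ is being reduced, some of the parameters come to hold the digits of the errors in two of the responses. The regression function subtracts these digits, so that the iteration removes the noise that would have helped it.

Section 2 states the conditions and Section 3 gives upper bounds. Section 4 states the lower bound, and deduces the logarithm of the largest expected number of cycles to within a constant factor. Sections 5 and 6 contain the proof. Section 7 extends it to polynomial regression functions and to steepest descent on a randomly tilted function. Earlier work is discussed in Section 8. For the mechanism alone, the opening of Section 5 and Table 1 suffice.

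## 2. The Formulation of the Problem

The responses are independent normal variates of unit variance, and $f:\mathbb R^m\to\mathbb R^n$ is continuous. Norms are Euclidean or the induced operator norms. With $J$ the Jacobian of $f$, put

$$A=J^{T}J,\qquad g=J^{T}(y-f)=-\tfrac12\nabla Q. \tag{2}$$

Let $S$ be a bounded open convex set and let $M\ge2$. We use Hartley's three conditions in quantitative form.

a. On $S$ the function $f$ is twice continuously differentiable, with $\|J\|\le M$ and $\|f''\|\le M$.

b. On $S$ we have $|Ju|\ge |u|/M$ for all $u$.

c. The starting vector satisfies $Q(\theta_0)\le M^2$ and $Q(\theta_0)<\inf_{\theta\notin S}Q(\theta)$.

A cycle of *Hartley's process* solves $AD=g$ and replaces $\theta$ by $\theta+vD$, where $v$ minimizes $Q(\theta+vD)$ on $[0,1]$. Let $K(\varepsilon)$ be the number of its iterates at which $|g|>\varepsilon$. We put $K(\varepsilon)=0$ for data at which condition c fails.

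The lower bound concerns a wider class. A *process of bound $B$* is any sequence $\theta_{k+1}=\theta_k+\Delta_k$ with

$$\{\lambda_kA(\theta_k)+(1-\lambda_k)I\}\Delta_k=s_k\,g(\theta_k),\qquad 0\le\lambda_k\le1,\quad 0\le s_k\le B. \tag{3}$$

The numbers $\lambda_k,s_k$ may be chosen in any way. Taking $\lambda=1$ gives Hartley's process, step halving and the unmodified Gauss-Newton method. Taking $\lambda=s=1/(1+\mu)$ gives Levenberg's (1944) equations $(A+\mu I)\Delta=g$. Taking $\lambda=0$ gives steepest descent with bounded step multipliers.

## 3. Upper Bounds for the Number of Cycles

**Theorem 1.** *Assume a and b, and let $0<\varepsilon\le\frac12$. Then $K(\varepsilon)\le2M^8\varepsilon^{-2}$. If $S$ has diameter at most $M$, then for every mean of $y$, and every rule for choosing $\theta_0$ from the data,*

$$E\,K(\varepsilon)\le 83M^8(12M^4)^m\lceil\log_2(1/\varepsilon)\rceil. \tag{4}$$

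To prove this, note that every point with $Q\le Q(\theta_0)$ lies in $S$, and that the Hessian of $Q/2$ has norm at most $2M^2$ there. Also $|D|\le M|JD|$. Hence, until $Q(\theta+vD)$ first returns to $Q(\theta)$,

$$Q(\theta+vD)\le Q(\theta)-(2v-2M^4v^2)|JD|^2 .$$

No return can therefore occur before $v=M^{-4}$. Taking $v=1/(2M^4)$ and using $|g|\le M|JD|$, we get

$$Q(\theta_k)-Q(\theta_{k+1})\ge |g(\theta_k)|^2/(2M^6). \tag{5}$$

This gives the first assertion, which is standard.

Now fix $\eta\le1$ and a maximal $\eta$-separated subset of $S$. It has at most $(3M/\eta)^m$ points. Assign each iterate $\theta$ with $\eta/2<|g(\theta)|\le\eta$ to a point $\theta'$ of this set within distance $\eta$. On the segment joining them the Hessian of $Q/2$ has norm at most $3M^2$, so that

$$|g(\theta')|\le4M^2\eta,\qquad |Q(\theta)-Q(\theta')|\le5M^2\eta^2 .$$

By (5), at most $81M^8$ iterates are assigned to any one $\theta'$.

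For fixed $\theta'$ the vector $g(\theta')$ is normal with covariance $A\succeq M^{-2}I$. The probability that $|g(\theta')|\le4M^2\eta$ is thus at most $(4M^3\eta)^m$. So the expected number of iterates with $\eta/2<|g|\le\eta$ is at most $81M^8(12M^4)^m$. We sum over $\eta=1,\frac12,\frac14,\dots$ exceeding $\varepsilon$, and add at most $2M^8$ iterates with $|g|>1$. This proves (4).

For a fixed model, then, the errors replace $\varepsilon^{-2}$ by $\log(1/\varepsilon)$. The coefficient, however, is comparable with the cost of a grid search of $S$. We shall see that this cannot be avoided.

## 4. The Lower Bound

**Theorem 2.** *There is an absolute integer $B_0$ with the following property. Let $N,m,B$ be integers with $N\ge1$, $2N+2\le m\le B$ and $B\ge B_0$. Put $\delta=B^{-N}$ and let $1\le P\le1/\delta$.*

*There exist a $C^\infty$ function $f:\mathbb R^m\to\mathbb R^{m+2}$, an open convex set $S$ of diameter at most $B^{11}P$, boxes $T_0\subset T\subset S$ and a point $\theta^\circ\in T$ such that:*

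*(i) On $S$ we have $0.99I\preceq A\preceq1.01I$ and $\|f''\|\le B^{-3}$. If $P=1$, then $T_0$ fills at least 99 per cent of $T$.*

*If $y-f(\theta^\circ)$ is standard normal, then with probability at least $1-\exp(-B/2)$ the following hold for every $\theta_0\in T_0$.*

*(ii) Condition c holds with $M=B^9$.*

*(iii) The absolute minimum of $Q$ is attained only at $\hat\theta=\theta^\circ+J(\theta^\circ)^T\{y-f(\theta^\circ)\}$, and Hartley's process converges to $\hat\theta$.*

*(iv) Every process of bound $B$ satisfies*

$$|g(\theta_k)|>\delta\quad\text{and}\quad|\theta_k-\hat\theta|\ge B^8\qquad\text{for all }k\le P/\delta. \tag{6}$$

The example of Section 1 has $B=m$, $N=\lfloor m/2\rfloor-1$ and $P=1$. By (iii), its Least Squares estimate is that of a linear model with orthonormal design.

Let $\mathcal K(m,M,\varepsilon)$ be the supremum of $E\,K(\varepsilon)$ over all the problems covered by (4).

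**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for $m\ge4$, $M\ge\max(m,B_0)^{11}$ and $\exp(-M^m)\le\varepsilon\le1/M$,*

$$c_1\min\{\log(1/\varepsilon),\,m\log M\}\le\log\mathcal K(m,M,\varepsilon)\le c_2\min\{\log(1/\varepsilon),\,m\log M\}. \tag{7}$$

The upper bound follows from Theorem 1. For the lower bound, apply Theorem 2 with $P=1$, $B=\lfloor M^{1/11}\rfloor$ and $N=\min\{\lfloor m/2\rfloor-1,\lfloor\log_B(1/\varepsilon)\rfloor\}$. Then $\delta\ge\varepsilon$, and so $\mathcal K\ge B^N/2$.

When the diameter is unrestricted, noise does not even lower the exponent in $\varepsilon^{-2}$. For small $\varepsilon$ take $B=m=2N+2$ and $P=1/\delta$, with $N$ as large as possible subject to $\delta\ge\varepsilon$. Then $m=O(\log(1/\varepsilon))$, $M=m^9$ and $\delta=O(m\varepsilon)$. Hence (6) lasts for $\varepsilon^{-2+o(1)}$ cycles.

## 5. Construction of the Regression Function

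Write $\theta=(\tau,x)$ and $x=(z,b)$. We call $\tau$ the *clock*, $z$ the *pointer*, and the $m-2$ components of $b$ the *registers*. Of these, $2N$ are labelled $b_{ij}$, with $i=1,2$ and $j=1,\dots,N$.

The clock carries the first three computed responses along three great circles of a large sphere. On the $i$th circle, $i=1,2$, the pointer weighs the error in the $i$th response against a number held in the registers, and the registers are adjusted accordingly. These numbers displace the centre of the sphere. When the third circle is reached, the data lie almost exactly on its axis. The errors then exert almost no force along that circle, and a very gentle slope survives them.

From now on, constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero as $B\to\infty$, uniformly in everything else. We work with errors of standard deviation $B^{-3}$. At the end we replace $y$ by $B^3y$ and $f(\theta)$ by $B^3f(\theta/B^3)$. This multiplies the iterates and $g$ by $B^3$, preserves $A$, and divides $f''$ by $B^3$. Put

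$$\omega=B^{-2},\qquad \ell=B^2,\qquad R=B^5 .$$

Fix a non-decreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

*The track.* Let $u_1,u_2,u_3$ be the coordinate vectors of $\mathbb R^3$. We take a smooth curve $c(t)$ of unit speed, and a smooth unit field $\nu(t)$ orthogonal to $c$ and $c'$, with these properties.

- For $t\le t_4$ we have $|c|=1$.
- We have $\nu=u_1$ for $t\le1$, $\nu=u_2$ on $[t_2,t_2+1]$, and $\nu=u_3$ for $t\ge t_3$. Here $1<t_2$ and $t_2+1<t_3<t_4$.
- On $[t_4,t^*]$ the length $|c|$ is non-increasing. For $t\ge t^*-\frac34$ we have $c(t)=(t-t^*)u_0$, where $u_0\perp u_3$.

To obtain it, put $\nu=c\times c'$ on the sphere. A short bump of geodesic curvature, of suitable height, turns $\nu$ through a right angle. Its position on the great circle determines the new direction. Two such bumps are used. After $t_4$, let the angle between $c'$ and $-c$ fall from $\pi/2$ to $0$ within arc length $\frac14$.

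The numbers $t_2,t_3,t^*-t_4$ and the bounds on the derivatives of $c$ and $\nu$ are absolute, while $t_4$ is free. We fix it by

$$\tau_1=Rt_3+1,\qquad \tau_2=\tau_1+P+1,\qquad \tau_3=Rt_4=\tau_2+BR,\qquad \tau^*=Rt^* .$$

*The slope.* Put

$$\gamma(\tau)=1-(1-\delta)\chi(\tau-\tau_1+1)\chi(\tau_2-\tau),\qquad \Gamma(\tau)=3\int_\tau^{\tau^*}\gamma .$$

Thus $\gamma=\delta$ on the *plateau* $[\tau_1,\tau_1+P]$, and $\gamma=1$ outside $[\tau_1-1,\tau_2]$.

*The controls.* These are functions $\mu,\alpha,q_i,w_i$ of $\tau$, together with one function $\beta$ for each register. All vanish for $\tau\le0$. A *phase* is an interval $[\bar\tau,\bar\tau+\ell]$. A control changes only in the phases specified below, passing from its old value to its new one in proportion to $\chi((\tau-\bar\tau)/\ell)$.

The phase $[0,\ell]$ is idle, and in $[\ell,2\ell]$ the control $\mu$ rises to 1. Program 1 starts at $2\ell$ and program 2 at $Rt_2$. Program $i$ opens with a phase raising $q_i$ to 1. For $j=1,\dots,N$ in turn, it then performs $B-1$ times the round in Table 1. It closes with a phase returning $w_i$ to 0.

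**TABLE 1.** *One round for the register $b_{ij}$*

| Phase | Change of control | Purpose |
|---|---|---|
| 1 | $w_i$ goes to $B^{-j}$ | set the trial weight |
| 2 | none | let the pointer settle |
| 3 | $\alpha$ rises to 1 | make the pointer unstable |
| 4 | none | amplify its sign |
| 5 | $\beta_{ij}$ rises by 1 | advance the register if $z>0$ |
| 6 | $\alpha$ returns to 0 | release the pointer |

Each program has length $O(B^4)=o(R)$. Hence $\nu(\tau/R)=u_i$ throughout program $i$.

*The function.* Put $W(b)=-(2\pi)^{-1}\cos2\pi b$ and $\Theta(b)=\sum_{l=0}^{B-1}\chi(2b-2l-\frac12)$. Then $\Theta(b)=l$ whenever $|b-l|\le\frac14$ and $l\in\{0,\dots,B\}$. Let $\psi(\tau)=1-\chi(4(\tau-\tau^*)/R+2)$. This equals 1 up to $\tau^*-R/2$ and vanishes from $\tau^*-R/4$ on. Define

$$\Phi=\tfrac12z^2-8\alpha\log\cosh z+\sum_{\text{registers}}\Big[\tfrac12(1-\mu)b^2+\mu W(b)+\chi(z)\{W(b-\beta)-W(b)\}\Big], \tag{8}$$

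$$d=\psi\sum_{i=1}^2q_i\Big\{-\tfrac12+w_i+\sum_{j=1}^NB^{-j}\Theta(b_{ij})\Big\}u_i, \tag{9}$$

$$U=\psi\Big[\omega\Gamma+\chi\big(5-|x|^2/B^3\big)\big(\omega\Phi-\tfrac12|x|^2\big)\Big],\qquad \rho=R+U/R. \tag{10}$$

Since $W$ has period 1, the braces in (8) vanish except in phase 5 of a round for that register.

Let $(\zeta_1(z),\zeta_2(z))$ be the plane curve of unit speed which passes through the origin at $z=0$ and has direction angle $\frac\pi2\chi(|z|/B-2)$. It equals $(z,0)$ for $|z|\le2B$, and it satisfies $|\zeta_1|\le3B$ and $|\zeta_2|\ge|z|-3B$. Also $(\zeta_1\zeta_1'+\zeta_2\zeta_2')/z$ has a positive absolute lower bound, being a positive continuous function of $z/B$ with limit 1 at zero and at infinity. The regression function is

$$f(\theta)=\Big(\rho\,c(\tau/R)+\zeta_1(z)\,\nu(\tau/R)+\omega d,\ \ \zeta_2(z),\ \ b\Big). \tag{11}$$

The true parameter is $\theta^\circ=(\tau^*,0)$, so that $f(\theta^\circ)=0$. We take

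$$S=\{-2B^2R<\tau<\tau^*+2R,\ |x|<2R\},$$
$$T=[-B^2R,\tau^*+R]\times[-B,B]^{m-1},\qquad T_0=T\cap\{\tau\le0\}.$$

*Verification of (i).* On $S$ we have $U=O(R)$. The first and second derivatives of $U$ are $O(B^3)$, and those of $d$ are $O(1)$. Hence $J$ differs by $O(B^{-2})$ in norm from the matrix whose columns are $(c',0,0)$, $(\zeta_1'\nu,\zeta_2',0)$ and the unit vectors of the registers. These columns are orthonormal. We obtain

$$\|A-I\|=O(B^{-2}),\qquad\|f''\|=O(B^{-1})\qquad\text{on }S. \tag{12}$$

Since $\tau^*=P+O(BR)$, assertion (i) and the bound on the diameter follow after rescaling.

*The data.* Write $y/\omega=(a,a_4,(a_b))$, where $a=(a_1,a_2,a_3)$ and $a_b$ belongs to the register $b$. We shall use only the following two facts.

$$\text{Every component of }y/\omega\text{ has modulus at most }\tfrac1{10}. \tag{13}$$

$$\operatorname{dist}(a_i+\tfrac12,\ \delta\mathbb Z)\ge\delta\exp(-B),\qquad i=1,2. \tag{14}$$

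The components have standard deviation $1/B$. So the probability that (13) or (14) fails is at most

$$2(B+2)\exp(-B^2/200)+4B\exp(-B)\le\exp(-B/2).$$

The rest of the argument is deterministic. Note that $|a-d|\le1.1$ everywhere.

*Verification of (ii).* For $\tau\le\tau_3$ we have $\rho=R+\omega\Gamma/R+O(\omega)$. Resolving the residual along $c$ gives

$$\sqrt Q\ge R+\omega\Gamma(\tau)/R-O(\omega), \tag{15}$$

with equality up to $O(\omega)$ when $|x|_\infty\le B$. Thus $\sqrt Q\le R+3+o(1)$ on $T_0$, while $\sqrt Q\ge R+6-o(1)$ for $\tau\le-2B^2R$. If $|x|\ge2R$ or $\tau\ge\tau^*+2R$, then (11) gives $\sqrt Q\ge2R-O(B)$. This proves (ii).

## 6. The Course of the Iteration

Put

$$p=\omega(a-d),\qquad r=\rho c+\zeta_1\nu-p,\qquad e=\nu\cdot(a-d),\qquad \Lambda=r\cdot c/R .$$

On $S$ we have $\Lambda=|c|^2+O(1/R)$. Subscripts on $U$, $\Phi$ and $d$ that name a parameter denote derivatives. Differentiating (11), and using $c\cdot\nu=0$, we find

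$$\begin{aligned}
g_\tau&=-\Lambda U_\tau-\rho^2c\cdot c'/R+p\cdot(\rho c'+\zeta_1\nu')/R-\omega\,r\cdot d_\tau,\\
g_z&=-\Lambda U_z-(\zeta_1-\omega e)\zeta_1'-(\zeta_2-\omega a_4)\zeta_2',\\
g_b&=-\Lambda U_b-(b-\omega a_b)-\omega\,r\cdot d_b .
\end{aligned} \tag{16}$$

Call $\theta$ *orderly* if $-B^2R\le\tau\le\tau_3$, $|x|_\infty\le B$, and the following hold.

- If $\ell<\tau\le2\ell$, then $|x|_\infty\le\frac14$.
- If $\tau>2\ell$, then $|z|\le12$ and each register is within $\frac14$ of an integer in $[0,B-1]$, called its *content*. A register is exempt from this during phase 5 of its own rounds.
- If $\tau\ge Rt_3$, then $0\le a_i-d\cdot u_i<\delta$ for $i=1,2$.

**Lemma 1.** *At an orderly point $g_\tau\ge\omega\gamma(\tau)$. A cycle (3) from such a point satisfies, with $h=\omega s\le1/B$,*

$$h\gamma(\tau)\le\Delta\tau\le5h\gamma(\tau), \tag{17}$$

$$\Delta z=h\{e-\Phi_z+o(1)\},\qquad\Delta b=h\{a_b-\Phi_b+o(1)\}. \tag{18}$$

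*In phases 2, 3 and 4 of a round it also satisfies*

$$\Delta z=h\{e-z+8\alpha\tanh z+o(1)(|z|+|e|)\}. \tag{19}$$

Near an orderly point $U=\omega(\Gamma+\Phi)-|x|^2/2$, $\zeta_1=z$ and $\zeta_2=0$. At the point, $\Lambda=1+O(1/R)$, $c\cdot c'=0$ and $\Phi_\tau=O(m/\ell)$.

The vectors $d_\tau$ and $d_b$ vanish outside the programs. In program $i$ they are multiples of $u_i$ of length $O(1/B)$, and $c\perp u_i$. Their products with $r$ are therefore $O(1/B)$. So (16) becomes

$$\begin{aligned}
g_\tau/\omega&=3\gamma+(a-d)\cdot c'+o(1),\\
g_z/\omega&=e-\Phi_z+O(B^{-3})(|z|+|\Phi_z|),\\
g_b/\omega&=a_b-\Phi_b+o(1).
\end{aligned} \tag{20}$$

In particular $|g|=O(\omega B^{3/2})$. By (3) and (12),

$$|\Delta|=O(hB^{3/2}),\qquad|\Delta-sg|=O(hB^{-1/2}).$$

This proves (18), and the assertions about $\tau$ wherever $\gamma=1$.

Where $\gamma<1$, the quantities $\Phi_\tau,d_\tau,d_b,\nu'$ all vanish, and $c'\perp u_3$. Thus $|(a-d)\cdot c'|\le\sqrt2\delta\le\sqrt2\gamma$, and (16) gives $1.5\gamma\le g_\tau/\omega\le4.5\gamma$. The off-diagonal part of the $\tau$ row of $A$ is exactly $-3\omega\gamma\nabla_xU/R^2$. Its product with $\Delta$ is $o(1)h\gamma$. The $\tau$ equation of (3) now gives (17).

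In phases 2 to 4, again $d_\tau,d_b,\nu'$ vanish, and $\Phi_z=z-8\alpha\tanh z$. The $z$ row of $A-I$ is exactly $U_z\nabla U/R^2$, and $|U_z|\le2|z|$. The $z$ equation of (3), together with (20), gives (19). The lemma is proved.

The point of (19) is that its error is relative. It allows the sign of an exponentially small $e$ to be detected.

**Lemma 2.** *In a process of bound $B$ started in $T_0$, every iterate is orderly until the clock first exceeds $\tau_3$.*

We follow the process inductively, assigning each cycle to the phase in which it starts. By (17) the clock never runs backwards and advances by at most $5/B$ in a cycle. Before it leaves a phase, the values of $h$ used there therefore sum to at least $\ell/6$. For $\tau>\ell$, each component of $x$ moves by $O(1/B)$ in a cycle.

*The opening phases.* While $\tau\le\ell$, (18) replaces each component $x_l$ by $(1-h)x_l$ plus a term of modulus at most $h/8$. Thus $|x|_\infty\le B$ persists, and $|x|_\infty\le\frac14$ when the clock passes $\ell$. In the next phase the same recurrence holds for $z$. For a register with $\frac18\le|b|\le\frac14$, the restoring term $(1-\mu)b+\mu\sin2\pi b$ has modulus at least $\frac18$. This exceeds $|a_b|+o(1)$, so $|b|\le\frac14$ persists. All contents are now zero.

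*Holding.* Afterwards, let a register that is not being written deviate from its content by $\xi$. Then

$$\Delta\xi=h\{a_b-\sin2\pi\xi+o(1)\}. \tag{21}$$

This points towards zero for $\frac18\le|\xi|\le\frac14$, so $|\xi|\le\frac14$ persists. Similarly $\Delta z$ points towards zero for $11\le|z|\le12$, because $|e|\le1.1$. So $|z|\le12$ persists.

*Weighing.* Consider a round for $b_{ij}$, with $k_l$ the content of $b_{il}$. Throughout phases 2 to 4, $e$ has the constant value

$$e_0=a_i+\tfrac12-\sum_lk_lB^{-l}-B^{-j}.$$

By (14), $|e_0|\ge\exp(-B-B\log B)$. In phase 2, (19) gives

$$|z+\Delta z-e_0|\le(1-h/2)|z-e_0|+h|e_0|/8 .$$

At the end of that phase, therefore,

$$|z-e_0|\le14\exp(-\ell/12)+|e_0|/4\le|e_0|/2,$$

and $z$ has the sign of $e_0$.

Suppose $e_0>0$; the other case is symmetric. In phases 3 and 4, (19) gives $\Delta z\ge-2hz$ for $z\ge0$, so $z$ stays non-negative. In phase 4 we have $\alpha=1$, and $8\tanh z\ge2z$ on $[0,3]$. Hence $\Delta z\ge h(z+e_0)/2$ as long as $z\le3$. Since $e_0\exp(\ell/24)>5$, the pointer exceeds 3 at some time no later than the end of the phase.

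While $\alpha=1$, (18) points away from zero for $2\le|z|\le3$, whatever the current value of $e$. Consequently, throughout phase 5, we have $z\ge2$ if $e_0>0$ and $z\le-2$ if $e_0<0$.

*Writing.* If $e_0<0$, then $\chi(z)=0$ in phase 5 and the register is held. If $e_0>0$, then $\chi(z)=1$. In that case let $\bar\beta$ be the integer value of $\beta_{ij}$ at the start of the round, and put

$$\xi=b_{ij}-k_j-(\beta_{ij}-\bar\beta).$$

The derivative of $\Phi$ in $b_{ij}$ is $\sin2\pi\xi$ throughout the round, and $\Delta\beta_{ij}=O(h/\ell)$. So (21) still holds and $|\xi|\le\frac14$ persists. The round thus raises the content by one exactly when $e_0>0$.

*The digits.* The remainder $a_i+\frac12-\sum_lk_lB^{-l}$ starts in $[0,1)$. A round for $b_{ij}$ subtracts $B^{-j}$ exactly when the remainder exceeds $B^{-j}$, and equality is excluded by (14). The $B-1$ rounds therefore take a remainder in $[0,B^{1-j})$ into $[0,B^{-j})$. At the end of program $i$ we have $0\le a_i-d\cdot u_i<\delta$, and these registers are held from then on. This proves Lemma 2.

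*Verification of (iii).* We first show that $Q$ has only one stationary point in $S$ with $\tau\ge\tau_2$. There are three ranges of $\tau$, and in each $x$ is arbitrary.

For $\tau_2\le\tau\le\tau^*-3R/4$ we have $U_\tau=-3\omega$, $d_\tau=0$, $\nu'=0$, $c\cdot c'\le0$ and $|c|\ge\frac34$. Then (16) gives $g_\tau\ge(\frac{27}{16}-1.1-o(1))\omega\ge\omega/2$.

For $\tau^*-3R/4\le\tau\le\tau^*-R/4$, the term $-\rho^2c\cdot c'/R$ exceeds $R/5$, and the other terms of $g_\tau$ are $O(B^3)$.

For $\tau\ge\tau^*-R/4$ we have $f=((\tau-\tau^*)u_0+\zeta_1u_3,\zeta_2,b)$. If $|z|\ge2B$, then $|g_z|$ exceeds a constant multiple of $|z|$. If $|z|\le2B$, then $f$ is affine with orthonormal columns, and the only stationary point is $\hat\theta$.

Now consider Hartley's process. By (5) its gradients tend to zero, whereas $g_\tau\ge\omega\delta$ at orderly points. By Lemma 2 its clock must pass $\tau_3$. The iterate just before this is orderly and has $\tau\ge\tau_2+BR-1$. There $\Gamma/R$ is smaller than $\Gamma(\tau_2)/R$ by at least $2B$. By (15), the value of $Q$ there is below the infimum of $Q$ over $\tau\le\tau_2$.

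Every point of accumulation of the process, and every absolute minimum, is therefore a stationary point in $S$ with $\tau>\tau_2$. Each equals $\hat\theta$. Since the iterates are bounded, (iii) follows.

*Verification of (iv).* Take any process of bound $B$. By (17) and Lemma 2, its first iterate on the plateau, if there is one, has $\tau\le\tau_1+5/B$. Each cycle on the plateau adds at most $5\delta/B$. For $k\le P/\delta$ the clock therefore reads at most

$$\tau_1+5(1+P)/B<\tau_1+P .$$

These iterates are orderly, so $|g|\ge\omega\delta$, and they lie at distance more than $R$ from $\hat\theta$. Rescaling by $B^3$ gives (6). This completes the proof of Theorem 2.

Normality was used only to obtain (13) and (14). The same function serves for any error law, with or without independence, under which those events are probable.

## 7. Two Variants of the Construction

The exactly flat pieces of (11) are not essential. In this section $C$ denotes an absolute constant.

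**Theorem 4.** *For $P=1$, the function in Theorem 2 may be taken to be a polynomial map into $\mathbb R^{m+3}$, of degree at most $B^C$, computable in at most $B^C$ arithmetic operations. The formula for $\hat\theta$ then holds up to an error $\exp(-B)$, and the other conclusions are unchanged.*

We work before rescaling, so that $S$ lies in the ball $|\theta|\le B^8$. Choose $\chi$ in the Gevrey class $|\chi^{(k)}|\le C^k(k!)^2$, and build the bends of the track from $\chi$. This class is preserved by products, by composition with analytic functions, and by solving linear differential equations.

Expand $W(b-\beta)$ by the addition formula. Each component of $f$ is then a sum of $B^{O(1)}$ products of boundedly many factors. Each factor is a function of one parameter or of $|x|^2$. On the ranges arising from $|\theta|\le4B^8$, its $k$th derivative is at most $B^{O(k+1)}(k!)^2$.

By Jackson's theorem, a $C^k$ function $u$ on $[-L,L]$ is within $(CL/D)^k\sup|u^{(k)}|$ of a polynomial of degree $D$, for $D\ge2k$. Apply this to the second derivative of each factor, with $k=B^3$ and $D$ a sufficiently large fixed power of $B$, and integrate twice. We obtain a polynomial map within $\exp(-B^2)$ of $f$, together with two derivatives, on $|\theta|\le4B^8$.

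Append the response $\{|\theta|/(2B^8)\}^{2B^3}$. On $S$ it is below $\exp(-B^2)$, with two derivatives. For $|\theta|\ge4B^8$ it is at least $4^{B^3}$. Thus (i) and (ii) survive. The mean of $y$ moves by $O(\exp(-B^2))$, and (13) and (14) still hold with probability at least $1-\exp(-B/2)$.

On $S$, the changes in $g$ and $A$ are at most $B^{O(1)}\exp(-B^2)$. This is negligible beside $\omega\delta\exp(-B)$, even after multiplication by a fixed power of $B$. Lemma 1 therefore holds as stated, and so do Lemma 2, (15) on $S$, and (iv).

The gradient bounds used for (iii) confine the stationary points in $S$ with $\tau\ge\tau_2$ to within $B^{O(1)}\exp(-B^2)$ of the former $\hat\theta$. The Hessian of $Q$ is positive definite on that ball, so by Hartley's Theorem 1 it contains at most one stationary point. The proof of (iii) now applies as before.

The second variant concerns general minimization under a random linear tilt.

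**Theorem 5.** *Let $N\ge1$ and $B\ge\max(2N+2,B_0)$ be integers, and put $\delta=B^{-N}$. There is a $C^\infty$ function $F$ on $\mathbb R^{N+2}$, with $\|F''\|,\|F'''\|\le B^C$ and $F=|\theta|^2/2$ for $|\theta|\ge B^C$, which has the following property. If $a$ is normal with mean zero and covariance $B^{-2}I$, then with probability at least $1-\exp(-B/2)$ every sequence*

$$\theta_0=0,\qquad\theta_{k+1}=\theta_k-h_k\{\nabla F(\theta_k)-a\},\qquad0\le h_k\le1/B,$$

*satisfies $|\nabla F(\theta_k)-a|\ge\delta$ for all $k\le1/\delta$.*

Use $N$ registers, the opening phases and program 1. Follow them by an idle phase, and then by a phase, ending at $\tau_e$, in which a new control $\varphi$ rises from 0 to 1. Let $\bar d$ be the coefficient of $u_1$ in (9), with $\psi=1$. Put

$$F=\Gamma_0(\tau)+\Phi+z\bar d-\varphi\,(\tfrac12z^2+\delta z),\qquad\Gamma_0'=-3+6\chi(\tau-\tau_e-1),\quad \Gamma_0(0)=0 .$$

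Blend this into $|\theta|^2/2$ by a cut-off between the radii $B^5$ and $2B^5$.

Assume (13) for the components of $a$, and (14) for $a_z$. Until $\varphi$ begins to rise, direct differentiation gives (17), (18) and (19), with $\gamma=1$ and $e=a_z-\bar d$. The proof of Lemma 2 then gives $0\le e<\delta$ after the program. The idle phase leaves $|z|\le2\delta$.

From then on the registers are held, and

$$\Delta z=h\{e+\varphi\delta-(1-\varphi)z\}.$$

Hence $|z|\le1$ for a further $1/\delta$ steps. Before $\tau_e$, the $\tau$ component of $a-\nabla F$ is at least 1. Afterwards the clock stays in $[\tau_e,\tau_e+3]$, and the $z$ component is $e+\delta\ge\delta$. This proves the theorem.

## 8. Some Comparisons with Earlier Work

For exactly specified functions, Cartis, Gould and Toint (2010) showed that the order $\varepsilon^{-2}$ is essentially sharp for steepest descent. Carmon, Duchi, Hinder and Sidford (2020) and Hollender and Zampetakis (2023) proved lower bounds for whole classes of algorithms. Yudin and Gasnikov (2026) treat lower bounds for Gauss-Newton methods on non-linear systems. Du et al. (2017) showed that steepest descent can need exponential time from a random starting vector. In these results the function being minimized is not subject to error. In Theorem 2 the model is fixed first, and every response is then perturbed.

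On the favourable side, Jennrich (1969) proved the numerical stability of the Gauss-Newton iteration near the estimate in large samples. Cortild and Cartis (2026) study smoothed complexity in continuous optimization. In their perturbation model they find that degenerate problems acquire the guarantees of non-degenerate ones, for convex functions and under gradient domination. Theorems 2 and 5 show that, for errors in the responses and for linear tilts, no polynomial guarantee of this kind follows from smoothness and rank alone. The covering argument of Theorem 1 is in the spirit of Yomdin's (1983) quantitative form of Sard's theorem.

Lower bounds that survive perturbation are known for discrete procedures: Christ and Yannakakis (2023) treat policy iteration, and Michel and Scott (2023) a form of local search for cuts. Two ingredients of our construction are also old. Table 1 is a form of the successive approximation used in analogue-to-digital conversion. The simulation of logical steps by clocked smooth systems appears in Brockett (1989) and Branicky (1995). We know of no earlier use of these devices to make an iteration measure and cancel the errors in its own data.

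The results have definite limits. They assume exact arithmetic and concern specially constructed models, started where the residual is polynomially larger than the noise. They say nothing against any customary regression function. They do not cover unbounded step multipliers, momentum, the use of second derivatives, random perturbation during the iteration, or restarts outside $T_0$. The best constants in (7) remain to be found.
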